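# Online Scheduling of On/Off Loads in Microgrids: The Storage Threshold and the Worst-Case Cost of Hard Service Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quality-of-service in electricity (QoSE) contract limits the demand that a microgrid may decline to each resident. Existing Lyapunov schedulers treat requests as divisible, whereas many appliances are either on or off. We determine what this difference costs an online scheduler on worst-case inputs. The battery is lossless and has no power limit, and the supply of every slot would meet all contracts if loads were divisible. First, we prove that storage does not pool. The capacity needed to keep all service shortfalls bounded forever, without buying energy, is exactly the sum of the capacities that the residents would need separately. Second, consider $N$ residents with loads of size at most one and arbitrary entitlements, capacity $1\le E<N$, shortfall allowance $Z\ge2$, and no surplus supply. The least worst-case purchase per request is of order $(1-E/N)^2(1/Z+1/G)$, where $G=\min\{E,N-E\}$. We obtain the leading constant when $E$ and $Z$ are large and either term dominates. Third, for $E$ and $Z$ above absolute constants, the number of requests that can be handled without any purchase is of order $EZ\min\{Z,G\}/(1-E/N)^2$. For $E\le N/2$, a small supply margin $\epsilon$ multiplies this number by $\exp(\Theta(\epsilon\min\{E,Z\}))$, up to constant factors. One algorithm, which uses no statistics, attains these orders.

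## I. Introduction

A microgrid (MG) balances renewable supply and residential demand by storing energy, trading with the macrogrid, and declining some requests. Huang, Mao, and Nelms [1] made the last option contractual. Resident $n$ accepts the loss of a fraction $\delta_n$ of its quality usage, and the MG control center (MGCC) minimizes cost subject to these targets. Their scheduler needs no statistics, and it aims at guarantees that hold on every sample path: the battery stays within its limits, and each resident's outage is bounded in every interval.

The motivating loads in [1] include air conditioners and entertainment devices, which the MGCC may block. The optimization, however, can grant any fraction of a request. If a request must be granted or blocked as a whole, each decision leaves a rounding error that the battery has to absorb. One might expect the errors of many residents to cancel, so that a small shared battery is enough. Indeed, for unit loads, a scheduler that knows the future needs only two units of storage, whatever the number of residents.

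In this paper, we show that this cancellation cannot be guaranteed online, and we quantify what can be guaranteed instead. Throughout, the battery is ideal, and divisible loads would need neither storage nor purchases.

1. **Storage threshold.** For arbitrary sets of allowed requests, the capacity needed for a permanent hard guarantee without purchases is additive over residents (Theorem 1). For the contract of [1], with arbitrary load sizes up to $a_n$ and just adequate supply, it is exactly $\sum_n a_n$. For finitely many request types, the threshold also applies to i.i.d. inputs in which each type occurs alone with positive probability.
2. **Cost below the threshold.** We find the worst-case purchase per request within absolute constant factors, jointly in the population, the capacity and the shortfall allowance. We find the leading constant in two asymptotic regimes (Theorem 3).
3. **Length of islanded operation.** We find, within absolute constant factors, how many requests can be handled before a purchase is forced. We also find the exponential gain from a small supply margin, up to the constant in the exponent (Theorem 4).

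Items 2 and 3 allow time-varying entitlements. Their orders without a margin also hold for identical unit loads and a fixed outage target, when the capacity is at most a suitable fraction of $N$ (Corollary 2).

Section II presents the model and the threshold. Section III develops the lower bounds, the algorithm and its analysis. Section IV gives a numerical example, Section V discusses related work, and Section VI concludes. The lemmas are proved in the appendices.

## II. System Model and Problem Formulation

### A. System Model

*1) Energy Supply and Demand Model:* There are $N$ residents, and time is slotted. As in [1], basic usage is always covered, so we model only quality usage. In each slot, resident $n$ is either silent or issues a request $(\alpha,g,P)$ from a given set $\mathcal T_n$, where
$$\alpha>0,\qquad 0\le g\le\alpha,\qquad P\ge g .$$
Here $\alpha$ is the load and $g$ is the resident's *entitlement*. The quantity $P$ is the part of the slot's supply attributed to the request, and the total supply is the sum of these parts. Any further supply could be discarded, so it does not affect worst-case results.

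The contract of [1] corresponds to $g=(1-\delta_n)\alpha$. More generally, $g$ may be the service assigned by any scheduler for divisible loads. After seeing the current requests, the MGCC chooses
$$p_n(t)\in\{0,\alpha_n(t)\}.$$
All quantities of a silent resident are zero.

*2) Energy Storage System Model:* The battery has capacity $E$ and starts full. Its deficit $d(t)$, the capacity minus the charge, obeys
$$d(t+1)=d(t)+\sum_n\big(p_n(t)-P_n(t)\big)-Q(t)+S(t)\in[0,E]. \tag{1}$$
Here $Q(t)\ge0$ is purchased energy, and $S(t)\ge0$ is energy discarded or sold. We impose no power limit. Power limits, or a division of $E$ among several batteries, can only make scheduling harder, so the impossibility results apply to those systems too.

### B. Problem Formulation

*1) Virtual Queues:* We use a variant of the QoSE queue of [1]:
$$z_n(t+1)=\big[z_n(t)+g_n(t)-p_n(t)\big]^+,\qquad z_n(0)=0. \tag{2}$$
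The queue never exceeds $Z$ if and only if $\sum_t(g_n(t)-p_n(t))\le Z$ over every interval. When $g=(1-\delta_n)\alpha$, this says that the outage in every interval is at most $\delta_n$ times the demand, plus $Z$.

A deterministic online scheduler is *$Z$-admissible* if it satisfies (1) and keeps every queue at most $Z$ on every input. A capacity is *sufficient* if, for some finite $Z$, there is a $Z$-admissible scheduler that never purchases energy.

*2) Performance Measures:* For the quantitative results, we normalize the largest load to one and use the request class
$$\mathcal R_\epsilon=\{(\alpha,g,g+\epsilon\alpha):\ 0<\alpha\le1,\ 0\le g\le\alpha\},$$
where $\epsilon\ge0$ is the *supply margin*. We study two quantities.

- The cost $y^*$ is the infimum, over $Z$-admissible schedulers, of the worst-case upper limit of total purchase divided by the number of requests. Inputs have infinitely many requests, and $\epsilon=0$.
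- The horizon $H^*$ is the largest number such that some $Z$-admissible scheduler buys nothing on any input with at most that many requests.

For $\epsilon=0$, summing (1) gives $\sum S\le\sum Q+E+NZ$. Hence, at a constant purchase price $C$ and sale price $W\in[0,C)$, the optimal net cost per request lies between $(C-W)y^*$ and $Cy^*$.

We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

### C. The Storage Threshold

Let $b_n\in[0,\infty]$ be the infimum of the sufficient capacities when resident $n$ is the only resident.

**Theorem 1.** *For arbitrary request sets $\mathcal T_n$, every $E>\sum_nb_n$ is sufficient, and no $E<\sum_nb_n$ is sufficient.*

*Suppose also that the sets are finite, the slots are i.i.d., and every slot consisting of a single allowed request has positive probability. If $E<\sum_nb_n$, then every online scheduler that never purchases has $\sup_{n,t}z_n(t)=\infty$ almost surely. This includes randomized schedulers that know the distribution.*

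*Proof.* If $E>\sum b_n$, give each resident a sufficient private part of the battery.

Now let $E<\sum b_n$, and fix $Z$. Keep the residents with $b_n=0$ silent and renumber the others. Choose $0\le b_n'<b_n$ with $\sum b_n'=E$.

Consider the game in which resident $n$ is alone, with a full battery of capacity $b_n'$ that discards energy only when full. The adversary wins if the charge becomes negative or the queue exceeds $Z$. The scheduler has no winning strategy. A win for the adversary occurs at a finite time, so the adversary has a winning strategy $\sigma_n$ by the determinacy of open games [13]. The scheduler has only two replies to each request. By König's lemma, $\sigma_n$ therefore wins within some finite number $L_n$ of requests.

Put $c_n=b_1'+\dots+b_n'$ and $c_0=0$. Divide the range of the real charge $s=E-d$ into zones $[c_{n-1},c_n)$, with the last zone closed. The adversary maintains one simulation of each private game, with simulated charge $x_n$. In each slot it does the following:

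- find the zone $n$ that contains $s$;
- restart all simulations with index greater than $n$;
- issue the next request of $\sigma_n$, and enter the scheduler's reply in simulation $n$.

We claim that, for every $k$,
$$\min\{s-c_{k-1},\,b_k'\}\le x_k. \tag{3}$$
Suppose resident $n$ makes the request. For $k=n$, the new simulated charge is $\min\{b_n',x_n+P-p\}$, and the new real charge is at most $s+P-p$. For $k<n$, inequality (3) before the request forces $x_k=b_k'$. For $k>n$, the restart gives $x_k=b_k'$. Thus (3) is preserved in every case.

If $x_n$ becomes negative, (3) puts the real charge in a lower zone, so simulation $n$ is restarted in the next slot. This cannot happen in the lowest zone. If a simulated queue exceeds $Z$, so does the corresponding real queue.

Until the latter happens, consider the vector that counts the requests in each simulation since its last restart. It increases lexicographically in every slot, and its $n$th entry is at most $L_n$. Some real queue therefore exceeds $Z$ within $L=\prod_n(L_n+1)$ slots. This holds from any initial charge, and proves that $E$ is not sufficient.

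In the i.i.d. case, each slot agrees with this strategy with conditional probability at least some $\rho>0$. Each successive block of $L$ slots thus produces a queue above $Z$ with conditional probability at least $\rho^L$. This happens almost surely in some block, for every integer $Z$. ∎

**Corollary 1.**

*(a) Suppose resident $n$ may request any $\alpha\in(0,a_n]$, with $g=P=(1-\delta_n)\alpha$ and $0<\delta_n<1$. Then $E$ is sufficient if and only if $E\ge\sum_na_n$. The same holds if every $g=P\in[0,\alpha]$ is allowed.*

*(b) Suppose each resident $n$ has an allowed request with $\alpha-P\ge\theta_n>0$, and $E<\sum_n\theta_n$. For every deterministic online scheduler that never purchases, there is an input on which some resident requests infinitely often and is served only finitely often.*

*Proof.* (a) Give resident $n$ a private deficit $u\in[0,a_n]$. Blocking leads to $u-g\le a_n$, and serving leads to $u+\alpha-g\ge0$. These values differ by at most $a_n$, so one of them lies in $[0,a_n]$. Choosing it keeps the shortfall in every interval at most $a_n$.

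For necessity, Theorem 1 reduces the claim to one resident with fixed $\delta$. Scale so that $a=1$, and suppose a capacity $b<1$ is sufficient. By (1), the total discarded energy is at most $b+Z$ on every input. Fix $0<\gamma<1-b$. Choose a history whose discarded energy is within $\gamma$ of the supremum, and let $d_0$ be the deficit after it.

On every continuation, $d_0+\sum(p-g)$ stays in $[-\gamma,b]$. Let $K$ be the closure of the set of values that it takes, with extremes $k_0$ and $k_1$. Then $k_1-k_0<1$. For every $x\in K$ and $\alpha\in(0,1]$, at least one of $x+\delta\alpha$ and $x-(1-\delta)\alpha$ belongs to $K$.

Applying this at the two extremes shows that $K$ contains $[k_0,k_0+\delta]$ and $[k_1-1+\delta,k_1]$. Hence $K=[k_0,k_1]$. For small $\tau>0$, the point $k_0+1-\delta-\tau$ lies in $K$. A unit request takes it to $k_0-\tau$ or $k_0+1-\tau$, and both are outside $K$. This is a contradiction.

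(b) Use zones of widths less than $\theta_n$, and always issue the stated request of the resident whose zone contains the charge. Serving it moves the charge below that zone. The resident of the lowest zone visited infinitely often is therefore served only finitely often. ∎

Foresight removes this obstruction for unit loads. The time prefixes of the individual residents' requests form one laminar family, and the time prefixes of all requests form another. The incidence matrix of two laminar families is totally unimodular [14]. On any finite input, the entitlements can therefore be rounded with error less than one on every such prefix, which makes $E=Z=2$ enough.

Thus, for unit loads with $g=P=1-\delta$, divisible service needs no storage and clairvoyant on/off service needs at most two units. Online on/off service needs at least $\delta N$.

## III. Optimal Electricity Scheduling

### A. Properties of Admissible Scheduling

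The lower bounds use $M$ residents, with $E<M\le N$, and one request per slot. Put $\kappa=E/M$. We say that the request class allows *overshoot* $r>0$ if, for each $u\in[0,\kappa]$, it contains a request $(1,P-\epsilon,P)$ with
$$u+r\le P\le1-r-(\kappa-u). \tag{4}$$
Either reply to this request moves a private deficit $u$ at least $r$ outside $[0,\kappa]$. The class $\mathcal R_\epsilon$ allows $r=(1-\kappa)/2$ whenever $\epsilon\le r$, by taking $P=u+r$.

The first lemma assigns each resident to a fixed range of battery levels.

**Lemma 1.** *Suppose the class allows overshoot $r$.*

*(a) If $\epsilon=0$, then*
$$y^*\ge\frac r{M+1},\qquad H^*\le\frac{M(MZ+E)}r .$$

*(b) If $r\ge1/4$ and $\epsilon\le1/8$, then $H^*\le4M(MZ+E)e^{8\epsilon M}$.*

The proof is given in Appendix A. The second lemma reassigns the residents as their queues change. It is the stronger bound when $Z$ is small.

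**Lemma 2.** *Suppose the class allows overshoot $r$.*

*(a) If $\epsilon=0$, then*
$$y^*\ge\frac{r^2}{2(Z+2)},\qquad H^*\le\frac{M(Z+2)^2}{r^2}.$$

*(b) If $r\ge1/4$ and $\epsilon\le1/100$, then $H^*\le25M(Z+3)^2e^{100\epsilon(Z+3)}$.*

The proof is given in Appendix B.

### B. MG Scheduling Algorithm

Let $0<E<N$ and $Z>1$. The algorithm divides the battery into a shared part of size $E_0\in(0,E]$ and $N$ private parts of size $\beta$. Define
$$\beta=\frac{E-E_0}N,\qquad h=1-\beta,\qquad Z_0=Z-1,\qquad m=\frac{E_0}{Z_0},$$
$$F(s)=\int_0^s\min\{1,[\tau/Z_0]^+\}\,d\tau .$$
It maintains private deficits $u_n\in[0,\beta]$, resident levels $w_n\ge0$, and a shared level $v\in[0,Z_0]$. All start at zero. The battery deficit is $d=mv+\sum_nu_n$.

**Algorithm 1: On/Off Electricity Scheduling.** Process the requests of a slot in any order. For a request $(\alpha,g,P)$ of resident $n$:

1. If some $p\in\{0,\alpha\}$ gives $u_n+p-g\in[0,\beta]$, choose it and set $x=0$.
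2. Otherwise, put
$$x_-=u_n-g,\qquad x_+=u_n+\alpha-g-\beta,$$
$$\phi(x)=F(w_n-x)+mF(v+x/m).$$
If $\phi(x_+)\le\phi(x_-)$, serve the request and set $x=x_+$. If not, block it and set $x=x_-$.
3. *Transfer:* set $u_n\leftarrow u_n+p-g-x$, $\ w_n\leftarrow w_n-x$, and $v\leftarrow v+x/m$.
4. *Margin:* set $v\leftarrow v-(P-g)/m$.
5. Replace $w_n$ by $[w_n]^+$. If $v<0$, discard $-mv$ and set $v=0$. If $v>Z_0$, purchase $m(v-Z_0)$ and set $v=Z_0$.

Purchases and discards within a slot can be netted. Each request takes a constant number of arithmetic operations. Whenever step 2 is reached,
$$x_-<0<x_+,\qquad x_+-x_-=\alpha-\beta\le h. \tag{5}$$
The private part therefore reduces the rounding step from one to at most $h$. The shared part handles the remainder by a drift comparison.

The next lemma shows that many requests are needed to exhaust the shared part.

**Lemma 3.** *Run Algorithm 1 on $\mathcal R_\epsilon$ with $0\le\epsilon\le h$. Suppose that*
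$$J=\left\lfloor\frac{E_0Z_0}{4h(E_0+Z_0)}\right\rfloor\ge1 .$$
*If request number $H$ causes the first purchase, then*
$$H\ge\frac{E_0^2Z_0^2}{1536\,h^3(E_0+Z_0)}\,(1+\epsilon)^{\lfloor J/2\rfloor}.$$

The proof is given in Appendix C.

### C. Performance Analysis

**Theorem 2.** *For $0<E<N$ and $Z>1$, Algorithm 1 is $Z$-admissible on $\mathcal R_\epsilon$. For every $H$, its total purchase during the first $H$ requests is at most*
$$\frac{Hh^2}8\left(\frac1{Z-1}+\frac1{E_0}\right).$$

*Proof.* Steps 3 and 4 change $mv+\sum u_n$ by $p-P$, and step 5 accounts for $Q$ and $S$. After each request, this quantity lies between $0$ and $E_0+N\beta=E$. Hence (1) holds.

The level $w_n$ can become larger than its previous value only when $x_-$ is chosen. If $w_n-x_+\ge Z_0$, then $\phi'\le0$ on $[x_-,x_+]$, so $x_+$ is chosen. Otherwise, (5) gives $w_n-x_-<Z_0+h$. Thus $w_n\le Z_0+h$ at all times.

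After each request, $w_n-u_n$ lies in $[-\beta,Z_0+h]$, an interval of length $Z$. Each request of resident $n$ increases it by at least $g-p$. The shortfall in every interval is consequently at most $Z$.

For the cost, use the Lyapunov function $\Psi=\sum_nF(w_n)+mF(v)\ge0$. The derivative $\phi'$ is Lipschitz with constant $\Lambda=1/Z_0+1/E_0$. Average over the mean-zero distribution on $\{x_-,x_+\}$, whose variance is $|x_-|x_+\le h^2/4$. This gives
$$\min\{\phi(x_-),\phi(x_+)\}-\phi(0)\le\frac{\Lambda h^2}8 .$$
Step 4 does not increase $\Psi$, and raising a negative level to zero leaves it unchanged. A purchase lowers $\Psi$ by exactly the amount purchased. Summing over the requests proves the bound. ∎

Theorem 2 converts any scheduler for divisible loads, including that of [1], into an on/off scheduler. Use its allocations as entitlements, and set aside an additional capacity $E<N$. With $E_0=E$, each interval shortfall grows by at most $Z$. The additional purchase is at most $\frac18\big(\frac1{Z-1}+\frac1E\big)$ per request, independently of $N$.

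We next show that the algorithm has the optimal order. Recall that $G=\min\{E,N-E\}$.

**Theorem 3.** *Consider $\mathcal R_0$ with $Z>1$. If $E\ge N$, then $y^*=0$. If $0<E<N$, then*
$$y^*\ge\max\left\{\frac{(1-E/N)^2}{8(Z+2)},\ \max_{E<M\le N}\frac{1-E/M}{2(M+1)}\right\}, \tag{6}$$
$$y^*\le\min_{0<E_0\le E}\frac{(N-E+E_0)^2}{8N^2}\left(\frac1{Z-1}+\frac1{E_0}\right), \tag{7}$$
*where $M$ ranges over integers. In particular, for $1\le E<N$ and $Z\ge2$,*
$$y^*\asymp\left(1-\frac EN\right)^2\left(\frac1Z+\frac1G\right). \tag{8}$$
*Along any sequence with $E<N$ and $E,Z\to\infty$,*
$$y^*\sim\begin{cases}\dfrac{(1-E/N)^2}{8Z}, & Z/G\to0,\\[2mm] \dfrac1{8E}, & Z/G\to\infty,\ E\le N/2,\\[2mm] \dfrac{N-E}{2N^2}, & Z/G\to\infty,\ E\ge N/2.\end{cases} \tag{9}$$

*Proof.* The private scheduler of Corollary 1(a) handles $E\ge N$. For (6), apply Lemma 2(a) with $M=N$, and Lemma 1(a) with each $M$, using $r=(1-E/M)/2$. Inequality (7) is Theorem 2.

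Choose $E_0=G$. Then
$$h=\min\{1,\,2(1-E/N)\},\qquad G/h=\min\{E,N/2\}. \tag{10}$$
This gives the upper bound in (8), and the upper bounds in the last two cases of (9).

If $E\le N/2$, taking $M=\lceil2E\rceil$ in (6) gives $y^*\ge1/(8(E+1))$. If $E\ge N/2$, taking $M=N$ gives $y^*\ge(N-E)/(2N(N+1))$. Together with the first term of (6), these prove all the lower bounds in (8) and (9).

Finally, if $Z/G\to0$, choose $E_0=\sqrt{ZG}$. Then $E_0=o(N-E)$ and $Z=o(E_0)$, so (7) matches the first term of (6). ∎

When $E\le N/2$, the cost is governed by the smaller of $E$ and $Z$. Increasing one of them far beyond the other gains at most a constant factor. In particular, if both are proportional to a control parameter $V$, as in [1], a worst-case cost of order $1/V$ is unavoidable in this range, although divisible loads would cost nothing.

**Theorem 4.** *Let $16\le E<N$ and $Z\ge9$.*

*(a) For $\mathcal R_0$,*
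$$H^*\asymp\frac{EZ\min\{Z,G\}}{(1-E/N)^2}\asymp\frac{EZ}{y^*}.$$

*(b) For $\mathcal R_\epsilon$ with $0\le\epsilon\le1/100$ and $E\le N/2$, put $\mu=\min\{E,Z\}$. There are absolute constants $c_1,c_2>0$ such that*
$$c_1EZ\mu\,e^{c_1\epsilon\mu}\le H^*\le c_2EZ\mu\,e^{c_2\epsilon\mu}.$$

*Algorithm 1 with $E_0=G$ attains both lower bounds.*

*Proof.* Take $E_0=G$. By (10), $h/E_0\le2/E\le1/8$. Also $h/Z_0\le1/8$, so $J\ge1$ in Lemma 3. The first request cannot cause a purchase, since $h<E_0$. Thus the number of requests before the first purchase is at least half the bound of that lemma. Moreover,
$$\frac{E_0^2Z_0^2}{h^3(E_0+Z_0)}=\frac Gh\cdot\frac{Z_0}{h^2}\cdot\frac{GZ_0}{G+Z_0}\asymp\frac{EZ\min\{Z,G\}}{(1-E/N)^2}.$$
This proves the lower bound in (a). In (b) we have $h=1$ and $\lfloor J/2\rfloor\ge\mu/18-1$, which supplies the exponential factor.

For the upper bounds, take $M=\min\{N,\lceil2E\rceil\}$. Then $M\le3E$ and $r\ge(1-E/N)/4$. Lemmas 1(a) and 2(a) give, respectively,
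$$H^*=O\!\left(\frac{E^2Z}{1-E/N}\right),\qquad H^*=O\!\left(\frac{EZ^2}{(1-E/N)^2}\right).$$
Since $E(1-E/N)\le G$, these prove the first relation in (a). The second follows from (8).

In (b), $r\ge1/4$. Use Lemma 1(b) if $E\le Z$, and Lemma 2(b) otherwise. ∎

A margin therefore changes finite horizons and unlimited horizons in different ways. Within the range of Theorem 4(b), taking $E=Z$ of order $\epsilon^{-1}\log H$ is enough for $H$ requests when $\epsilon>0$, independently of $N$. By Corollary 1(b), permanent islanded operation still requires capacity linear in $N$.

The orders without a margin do not depend on varying the entitlements.

**Corollary 2.** *Suppose every request is $(1,1-\delta,1-\delta)$, where $0<\delta<1$. Put $\delta_0=\min\{\delta,1-\delta\}$. If $16\le E\le\delta_0N/2$ and $Z\ge9$, then, up to factors depending only on $\delta$,*
$$y^*\ \text{is of order}\ \frac1E+\frac1Z,\qquad H^*\ \text{is of order}\ EZ\min\{E,Z\}.$$

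*Proof.* The class is contained in $\mathcal R_0$, so the guarantees of Algorithm 1 apply. For the converse bounds, take $M=\lceil2E/\delta_0\rceil\le N$. Then $\kappa\le\delta_0/2$, and (4) holds with $r=\delta_0/2$. Apply Lemmas 1(a) and 2(a). ∎

## IV. Numerical Example

We evaluate the bounds at the dimensions used in [1]; no simulation is involved. There are $500$ residents, quality loads of up to $10$ kW, and $15$-minute slots. One energy unit is then $2.5$ kWh.

Suppose the supply is just adequate in each slot. By Corollary 1(a), a permanent hard guarantee for on/off loads without purchases needs exactly $1250$ kWh of storage. The battery farm in [1] holds $1600$ kWh. About $78\%$ of it would be reserved for rounding alone.

Suppose instead that $250$ kWh is reserved and that each resident accepts a shortfall of $25$ kWh, so $E=100$ and $Z=10$. For arbitrary entitlements, (6) and (7) with $E_0=40$ give
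$$0.0066\le y^*\le0.0132 .$$
The optimal worst-case purchase is thus between $16$ and $33$ Wh per request.

## V. Related Work

The drift method is due to the Lyapunov optimization literature [2]. It was applied to storage in [3], and to storage with QoSE contracts in [1]. These storage models use divisible energy decisions. Li et al. [15] study the cost of causal dispatch for convex resources. Anunrojwong and Zhang [16] study residential battery pooling under backup commitments. Here the obstruction is indivisibility, and the corresponding divisible problem needs no storage.

Keeping each device's accumulated rounding error bounded is known as error diffusion. Bernstein, Bouman, and Le Boudec [4] apply it to grid resources. The private scheduler in Corollary 1 and step 1 of Algorithm 1 use this idea. Theorem 1 shows that coordination cannot reduce the total capacity required by the best private schedulers.

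The closest mathematical problem is carpooling, or online edge orientation [5]–[7]. Our model is a weighted, one-sided version on a star, whose center is the battery. Ajtai et al. [6] proved an $\Omega(H^{1/3})$ discrepancy bound for deterministic algorithms with sufficiently many vertices, and an $O(H^{1/2})$ bound for the greedy rule. That gap is the subject of recent work by Bansal et al. [8]. We claim no novelty for the cube-root exponent obtained from Theorem 4 at $E=Z\le N/2$ and $\epsilon=0$. Our results concern separate tolerances for the center and the leaves, the approach to the threshold $E=N$, purchases, and supply margins. Step 2 of Algorithm 1 is a weighted greedy rule, and quadratic potentials are a standard tool for such problems.

Lagarias [9] and Bárány [10] relate winning regions in vector balancing games to the zonotope of the allowed moves. This is the closest precedent we know for an additive threshold. Theorem 1 allows arbitrary request sets, one-sided contracts and discarded energy. Its lexicographic argument is of the kind used for parity games [17].

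Randomized balancing against inputs fixed in advance can be much more effective over finite horizons [11], [12]. The converse bounds in Theorems 3 and 4 do not cover that setting. They concern deterministic schedulers, and their proofs also apply when requests can react to a randomized scheduler's past decisions.

## VI. Conclusion

We studied hard QoSE guarantees for on/off loads with an ideal battery and a supply adequate for divisible service. For permanent operation without purchases, sharing the battery saves no capacity. Below the threshold, a combination of private and shared accounts attains the optimal worst-case orders of purchase cost and islanded horizon, in the ranges stated above. The leading cost constant for $Z$ comparable to $G$, and the sharp constants in the horizon bounds, remain open.

## Appendix A: Proof of Lemma 1

Fix a $Z$-admissible scheduler and numbers $0=\pi_0<\pi_1<\dots<\pi_{M+1}$. Let $\psi$ be the continuous convex function with $\psi(0)=0$ and slope $\pi_j$ on $[(j-1)\kappa,j\kappa]$, for $1\le j\le M$. Extend it with slope $0$ below zero and slope $\pi_{M+1}$ above $E$. Put
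$$\Psi=\psi(d)+\sum_{j=1}^M\pi_jz_j,\qquad 0\le\Psi\le\pi_M(MZ+E).$$

Write the current deficit as $d=(j-1)\kappa+u$, with $1\le j\le M$ and $u\in[0,\kappa]$. Resident $j$ issues a request satisfying (4). Put $x=p-P$. If the request is blocked, then $d+x\le(j-1)\kappa-r$. If it is served, then $d+x\ge j\kappa+r$. In either case,
$$\psi(d+x)-\psi(d)\ge\pi_jx+r\gamma_j,\qquad \gamma_j=\min\{\pi_j-\pi_{j-1},\ \pi_{j+1}-\pi_j\}.$$

The queue $z_j$ increases by at least $g-p=-x-\epsilon$. Discarding energy cannot lower $\psi$, and purchasing $Q$ lowers it by at most $\pi_{M+1}Q$. Therefore
$$\Delta\Psi+\pi_{M+1}Q\ge r\gamma_j-\epsilon\pi_j. \tag{11}$$

For (a), take $\pi_j=j$. The right side of (11) is $r$. Summing over requests and using the bounds on $\Psi$ proves both claims.

For (b), take $\pi_j=je^{8\epsilon j}$. Since $8\epsilon\le1$,
$$\pi_j-\pi_{j-1}=e^{8\epsilon(j-1)}+\pi_j(1-e^{-8\epsilon})\ge1+4\epsilon\pi_j .$$
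Thus $\gamma_j\ge1+4\epsilon\pi_j$, and the right side of (11) is at least $1/4$. At most $4\pi_M(MZ+E)$ requests can pass without a purchase. ∎

## Appendix B: Proof of Lemma 2

Fix a $Z$-admissible scheduler. Let $f$ be nonnegative, nondecreasing, convex and differentiable on $[-1,\infty)$. Define
$$\Psi(z,d)=\min\left\{\sum_{n=1}^Mf(z_n+u_n):\ 0\le u_n\le\kappa,\ \sum_nu_n=d\right\}.$$
Then $0\le\Psi\le Mf(Z+1)$.

Take a minimizer $u$ and put $w_n=z_n+u_n$. If $d>0$, choose $j$ to maximize $f'(w_n)$ among the indices with $u_n>0$. If $d=0$, choose $j$ to minimize $f'(w_n)$. Put $\pi=f'(w_j)\ge0$.

For $n\ne j$, we have $f'(w_n)\le\pi$ if $u_n>0$. We also have $f'(w_n)\ge\pi$ if $u_n<\kappa$. For $d=0$ this is the choice of $j$. For $d>0$, its failure would let us lower the sum by moving deficit from $j$ to $n$. Hence
$$f(s)-f(w_n)\ge\pi(s-w_n)\quad\text{for }s\in[z_n,z_n+\kappa],\ n\ne j. \tag{12}$$

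Resident $j$ issues a request satisfying (4) with $u=u_j$. Let $u'$ be a minimizer at the new state, and put
$$\tilde w=z_j+g-p+u_j'\ge-1 .$$
If the request is blocked, (4) gives $\tilde w\ge w_j+r-\epsilon$. If it is served, (4) gives $\tilde w\le w_j-r-\epsilon$.

The new value of $z_j+u_j'$ is at least $\tilde w$, by (2). By (1),
$$\sum_{n\ne j}(u_n'-u_n)+(\tilde w-w_j)=-\epsilon-Q+S .$$
Using (12) and the monotonicity of $f$, we obtain
$$\Delta\Psi\ge B-\pi(\epsilon+Q), \tag{13}$$
where
$$B=f(\tilde w)-f(w_j)-\pi(\tilde w-w_j),\qquad|\tilde w-w_j|\ge r-\epsilon .$$

For (a), take $f(s)=(s+1)^2/2$. Then $B\ge r^2/2$, $\pi\le Z+2$, and $\Psi\le M(Z+2)^2/2$. Summing (13) proves both claims.

For (b), take $f(s)=(s+2)^2e^{\lambda(s+2)}$ with $\lambda=100\epsilon\le1$. Differentiation gives $f''\ge2+\lambda f'$. Since $w_j\ge0$, every $s$ with $|s-w_j|\le1/5$ satisfies
$$f'(s)\ge(0.9)^2e^{-1/5}f'(w_j)\ge\pi/2 .$$
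We have $r-\epsilon\ge1/5$, and $B$ increases as $\tilde w$ moves away from $w_j$. Therefore
$$B\ge\frac1{50}\left(2+\frac{\lambda\pi}2\right)=\frac1{25}+\epsilon\pi .$$
Without a purchase, each request increases $\Psi$ by at least $1/25$. The bound $\Psi\le Mf(Z+1)$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

Put $D=h(1+1/m)$ and $\ell_j=4Dj$ for integers $j\ge0$. Then $J=\lfloor Z_0/(4D)\rfloor$. Define
$$\Phi_j=\sum_n[w_n-\ell_j]^++m[v-\ell_j]^+ .$$
Follow the algorithm through step 4 of request $H$. Let $A_j$ be the maximum of $\Phi_j$ over this execution, including the states between steps. Only a transfer can increase $\Phi_j$.

*Transfers that increase $\Phi_j$.* Suppose step 2 is reached with $w_n\ge v+D$. Then $w_n-x\ge v+x/m$ throughout $[x_-,x_+]$. Hence $\phi'\le0$ there, and $x_+$ is chosen.

Suppose instead that $w_n\le v-D$. Then $\phi'\ge0$ on that interval, and $\phi'(0)>0$ because $0\le w_n<v\le Z_0$. Hence $x_-$ is chosen.

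In both cases, the higher level falls and the lower level rises, without crossing and with $w_n+mv$ unchanged. No $\Phi_j$ increases.

In the remaining case $|w_n-v|<D$. The two levels before the transfer and the two after it lie in an interval of length less than $2D$. If $\ell_j$ is outside this interval, $\Phi_j$ is unchanged. A transfer therefore increases at most one $\Phi_j$, and does so by at most $|x|\le h$. Immediately after such an increase,
$$|w_n-\ell_j|\le2D,\qquad|v-\ell_j|\le2D. \tag{14}$$

*Convexity of the maxima.* At request $H$ we have $v>Z_0\ge\ell_J$, so $A_j>0$ for $j\le J$. Fix $1\le j\le J$, and consider the first state at which $\Phi_j=A_j$. It follows a transfer that increased $\Phi_j$, so (14) holds. For every real $s$,
$$[s-\ell_{j-1}]^+-2[s-\ell_j]^++[s-\ell_{j+1}]^+=\big[4D-|s-\ell_j|\big]^+ .$$
Apply this identity to all the levels at that state. Since $\Phi_{j\pm1}\le A_{j\pm1}$, we get
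$$A_{j-1}-2A_j+A_{j+1}\ge K,\qquad K=2D(1+m).$$
Also $A_J\ge A_{J+1}\ge0$. Induction gives $A_{J-i}\ge Ki(i+1)/2$ for $0\le i\le J$. With $I=\lceil J/2\rceil$, it follows that
$$\sum_{j\ge\lfloor J/2\rfloor}A_j\ge\frac{KI(I+1)(I+2)}6\ge\frac{K(J+1)^3}{48}. \tag{15}$$

*Effect of the margin.* Let $V_j$ be the sum of $|x|$ over the transfers that increase $\Phi_j$, and put $T_j=\sum_{k\ge j}V_k$. Then $V_j\ge A_j$ and $T_0\le hH$.

After a transfer that increases $\Phi_k$ with $k>j$, inequality (14) gives $v\ge\ell_j+2D$. The following margin step lowers $v$ by $\epsilon\alpha/m\le D$. It therefore lowers $\Phi_j$ by $\epsilon\alpha\ge\epsilon|x|$.

Since $\Phi_j$ starts at zero and stays nonnegative, $V_j\ge\epsilon T_{j+1}$. Equivalently, $T_j\ge(1+\epsilon)T_{j+1}$. Combining this with (15) gives
$$hH\ge(1+\epsilon)^{\lfloor J/2\rfloor}\,\frac{K(J+1)^3}{48}.$$
Finally, $J+1>Z_0/(4D)$, so
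$$\frac{K(J+1)^3}{48h}\ge\frac{(1+m)Z_0^3}{1536\,hD^2}=\frac{E_0^2Z_0^2}{1536\,h^3(E_0+Z_0)} .$$
This proves the lemma. ∎
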